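# How Many Seeds Does an Instance Need? Sharp Limits for Trees of Training Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-level studies of language models train a small tree of runs and pool the predictions over many test instances. How far can pooling make up for the shortage of seeds? We answer this up to constant factors, without a parametric model of the noise. Our central result is a sharp quantitative form of uniqueness in de Finetti's theorem: the law of $n$ exchangeable scores in $[0,1]$ determines the mixing measure to within $\Theta(\log n/n)$ in nested Wasserstein distance. Empirical distributions give only $n^{-1/2}$. We also find the minimax rate for every number of independent instances.

With $P$ pretraining seeds and $F$ finetuning seeds each, Lipschitz instance-level metrics can be resolved to $\Theta(1/F+\log P/P)$. A third source of randomness requires exponentially many seeds. Instance accuracy alone remains cheap at any depth: a source with standard deviation $\sigma$ that is drawn $R$ times contributes $\sigma/R$, in place of the classical $\sigma/\sqrt R$.

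## 1 Introduction

Two training runs can have the same accuracy and still disagree on many instances. To separate this noise from the effect of model size, Zhong et al. (2021) pretrained 10 models of each size and finetuned each of them 5 times. They lower-bounded the fraction of *decaying* instances, on which the larger model is worse. Their guarantee fails when runs share a pretraining seed, and they ask for inference procedures that handle hierarchies of randomness. Behind this request is a basic question. Seeds are expensive and instances are cheap, so what can a given tree of runs reveal?

Earlier work points in two directions. If each instance is a coin observed $n$ times, pooling recovers the distribution of biases to error $\Theta(1/n)$, although each bias is known only to $n^{-1/2}$ (Tian et al., 2017; Vinayak et al., 2019). Related results cover finite-dimensional and finite mixtures (Li et al., 2015; Vandermeulen and Scott, 2019). With two sources of randomness, however, an instance is described by an entire distribution of accuracies. A test set is then a distribution over distributions (Nguyen, 2016; Catalano and Lavenant, 2024). For this infinite-dimensional object, the best general bound we know of is the plug-in rate $n^{-1/2}$.

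We show that the quadratic gain survives, at the price of exactly one logarithm (Section 3). We then determine the limit for balanced trees of any fixed depth (Section 4). Finally, we find when finetuning seeds can replace pretraining seeds in a lower bound on decay (Section 5).

| Design | Target | Plug-in bias | Optimal bias |
|---|---|---|---|
| $n$ scores in $[0,1]$ | any metric | $n^{-1/2}$ | $\log n/n$ |
| $n$ scores in $[0,1]^2$ | any metric | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| $P\times F$ runs | any metric | $F^{-1/2}+P^{-1/2}$ | $1/F+\log P/P$ |
| any depth | metrics of accuracy | $\sum_l\sigma_l/\sqrt{R_l}$ | $\sum_l\sigma_l/R_l$ |

*Table 1: Worst-case bias, up to constants. Every entry in the last column has matching upper and lower bounds.*

## 2 Seeds, Trees, and Metrics

**Notation.** We write $\log x$ for $\max(1,\ln x)$. Constants $c,C$, and those implicit in $\asymp$, depend at most on the depth $D$ and the score dimension $d$. For a compact metric space $\mathcal X$, let $\mathcal P(\mathcal X)$ be its probability measures with the Wasserstein-1 distance $W$. On $\mathcal P([0,1])$, this is the $L^1$ distance between distribution functions.

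**Designs.** Let $\mathcal X_0=\{0,1\}$ and $\mathcal X_l=\mathcal P(\mathcal X_{l-1})$, so that $\mathcal X_1=[0,1]$. With $D$ sources of randomness, an instance has a *profile* $\nu\in\mathcal X_D$, as in the hierarchical de Finetti theorem of Austin and Panchenko (2014).

The root of the tree has height $D$ and carries $\nu$. A node of height $l$ carrying $\nu'$ has $n_l$ children, which carry independent draws from $\nu'$. We observe the leaves, which record whether each run is correct. For pretraining and finetuning, $D=2$, $n_2=P$ and $n_1=F$.

In the *flat design*, the profile is $\mu\in\mathcal P([0,1])$ and we observe $n$ independent draws from it. This covers real-valued scores, such as the probability assigned to the correct label. It also covers the limit $F=\infty$.

**Metrics.** A *metric* is a 1-Lipschitz function $f$ of the profile. Up to scaling, accuracy, squared bias, pretraining variance and finetuning variance are all metrics, as is any Lipschitz function of them. The *resolution* of a design is

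$$\mathrm{Res}:=\sup_f\ \inf_\psi\ \sup_\nu\ \big|\mathbb E_\nu\psi-f(\nu)\big|,$$

where $\psi$ ranges over bounded statistics of one instance's observations. Averaging $\psi$ over a test set preserves its bias bound, whatever the dependence between instances.

Resolution is also the limit of what unlimited instances can reveal. A *population* $\Pi$ is a law on profiles. Call two populations *indistinguishable* if they give the same law to the observations of a random instance. Then

$$2\,\mathrm{Res}=\sup\{W(\Pi,\Pi'):\Pi,\Pi'\text{ indistinguishable}\}.\tag{1}$$

Kantorovich duality gives "$\ge$". For "$\le$", apply Hahn–Banach to the space of functions $\nu\mapsto\mathbb E_\nu\psi$ with $\psi$ continuous. The distance of $f$ from this space is witnessed by an annihilating signed measure of norm one. The space contains the constants, so this measure has the form $(\Pi-\Pi')/2$.

## 3 Resolving a Distribution of Scores

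The natural estimate of $f(\mu)$ is the value of $f$ at the empirical distribution. Its bias can be of order $n^{-1/2}$, and averaging over instances does not reduce bias. Other statistics do much better.

**Theorem 1.** *Consider the flat design with $n$ seeds.*

*(a) $\mathrm{Res}\asymp \log n/n$.*

*Now suppose that $N$ instances are drawn independently from $\Pi$ and observed independently. Put $s=\min(n,\log N)$. For all $n,N\ge1$:*

*(b)* $\displaystyle \sup_f\inf_{\hat f}\sup_\Pi\mathbb E\Big|\hat f-\int f\,d\Pi\Big|\asymp\frac1{\sqrt N}+\frac{\log s}{\sqrt{ns}}.$

*(c)* $\displaystyle \inf_{\hat\Pi}\sup_\Pi\mathbb E\,W(\hat\Pi,\Pi)\asymp\frac1{\log N}+\frac{\log s}{\sqrt{ns}}.$

By (c), the rate $1/\log N$ that is available with unlimited seeds is reached exactly when $n\gtrsim\log N\,(\log\log N)^2$. The plug-in bound needs $n\gtrsim\log^2N$.

**Proof Sketch.** Any polynomial of degree $n$ in $\mu$ has an unbiased estimator from $n$ seeds. It therefore suffices to construct a random guess at $\mu$ whose *law* is such a polynomial. The guess need not be computable from $n$ samples.

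For a random vector in the unit ball of any dimension, we construct a guess at its mean with error $O(1/n)$ in each direction. We apply this to the indicators of $L\approx\log n$ levels of dyadic intervals. Encoding a score costs a factor $\sqrt L$, and decoding the distribution function costs another.

For the lower bound, we perturb a density at $L$ scales, with amplitude about $L^{-1/2}$ at each. Every scale hides one bit from polynomials of degree about $n/L$. We choose the bits from a code, so telling the populations apart requires reading a constant fraction of them. Each differing bit moves the distribution function by about $\sqrt L/n$, and these contributions add in squares. Appendices A–D give the proof. $\square$

**Origins of the Method.** Squared Fourier transforms are a classical way to prove Jackson's approximation theorem (Newman and Shapiro, 1964). Drucker and de Wolf (2011) obtain the scalar theorem from a quantum algorithm. Our vector construction is related to the quantum mean estimator of Cornelissen et al. (2022), whose bounds carry logarithmic factors. We avoid those factors with a cutoff that depends on the unknown distribution. The dyadic encoding comes from private counting (Dwork et al., 2010; Chan et al., 2011).

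Lower bounds by moment matching go back at least to Lepski et al. (1999). Our combination of scales resembles the block composition of dual polynomials (Sherstov, 2013).

### 3.1 Comparison with Empirical Distributions

A three-class task has a two-dimensional vector of predicted probabilities, so higher dimensions also matter.

**Proposition 1.** *For $n$ scores in $[0,1]^d$ with $d\ge2$, $\mathrm{Res}\asymp n^{-1/d}$.*

Empirical distributions pay a logarithmic penalty in dimension two (Ajtai et al., 1984). Pooling removes that penalty and moves the critical dimension from two to one. For $d\ge3$, it does not improve the worst-case rate. The proof is in Appendix E.

## 4 Resolving a Tree of Randomness

We now return to binary observations. Write $\log^{(k)}$ for the $k$-fold logarithm.

**Theorem 2.** *For a balanced tree of depth $D\ge2$,*

$$\mathrm{Res}\asymp\frac1{n_1}+\frac{\log n_2}{n_2}+\sum_{l=3}^D\frac1{\log^{(l-2)}n_l}.$$

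**Proof Sketch.** Random guesses with polynomial laws can be composed from the leaves upward, and their errors add. Conversely, an indistinguishable pair of populations can be placed at any height of the tree. See Appendix E. $\square$

The upper bound extends to any fixed number of independently trained model sizes, by taking products of the guesses. For example, let $G_{\rm small}$ and $G_{\rm large}$ be the distribution functions of an instance's accuracy across pretraining seeds. The bound covers $\int(G_{\rm large}-G_{\rm small})_+$. This measures the failure of stochastic dominance behind the counterexample in Appendix D.1 of Zhong et al. (2021).

**Conclusion.** With two sources, resolution $\varepsilon$ requires $F\gtrsim1/\varepsilon$ and $P\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$, and these numbers suffice. The total is of order $\varepsilon^{-2}\log(1/\varepsilon)$ runs, against $\varepsilon^{-4}$ for the plug-in. If checkpoints are added as a third source, resolving every metric takes $e^{\Theta(1/\varepsilon)}$ pretraining seeds.

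## 5 Resolving Accuracy and Decay

Decay depends only on the instance accuracy $\mathrm{Acc}(\nu)$, the probability that a leaf equals 1. For this target, runs under different pretraining seeds can be combined.

Let $R_l=n_ln_{l+1}\cdots n_D$ be the total number of draws of source $l$. Suppose that, at every node of height $l$, the accuracy of a child has conditional variance at most $\sigma_l^2\le1/4$. We take $\sigma_1=1/2$, which is no restriction. Define $\mathrm{Res}_{\rm Acc}$ like $\mathrm{Res}$, using only such profiles and only 1-Lipschitz functions of $\mathrm{Acc}$.

**Theorem 3.** $\displaystyle \mathrm{Res}_{\rm Acc}\asymp e:=\sum_{l=1}^D\frac{\sigma_l}{R_l}.$

*Moreover, suppose two model sizes are trained on independent trees of this kind. Let $\Delta_i$ be the larger model's accuracy gain on instance $i$. For every $\gamma>0$ there is a statistic whose average $\widehat{\mathrm{Decay}}$ over any fixed test set satisfies*

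$$\mathbb P_i[\Delta_i\le-\gamma]-Ce^2/\gamma^2\ \le\ \mathbb E\,\widehat{\mathrm{Decay}}\ \le\ \mathbb P_i[\Delta_i<0].$$

**Proof Sketch.** Averaging $n$ draws preserves the mean and divides the variance by $n$. We construct a polynomial map of degree $n$ that preserves the mean and divides a variance bound by a constant times $n^2$. We then apply it at every node. The construction uses a theorem of Kothari and O'Donnell (2023) on quantum mean estimation, but the resulting statistic is an ordinary function of the observed bits. See Appendix F. $\square$

For two sources, the variance assumption can be dropped at a logarithmic cost. Appendix F gives a statistic with bias at most

$$C\log(PF)\,\frac{\sqrt{\mathrm{PretVar}_i}+1/F}{P}\tag{2}$$

on every instance. Here $\mathrm{PretVar}_i$ is the variance of its accuracy across pretraining seeds.

**Conclusion.** For a $P\times F$ design, $e\asymp(\sigma_2+1/F)/P$. The runs therefore resolve accuracy as well as $PF$ independent seeds, up to constants, exactly when $F\lesssim1/\sigma_2$. This makes precise the expectation of Zhong et al. (2021) that small pretraining variance should make shared seeds harmless.

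## 6 Discussion and Future Directions

We have determined what balanced trees of runs can reveal when instances are plentiful. Three limitations remain.

**Number of Instances.** Theorems 2 and 3 concern bias, and their statistics can have very large variance. Theorem 1 gives the exact trade-off with $N$ for the flat design: at a fixed test-set size, the gain over the plug-in is at most about $\sqrt{\log N}/\log\log N$. We have not determined the trade-off for deeper trees, or optimized constants and computation.

**Dependence Between Instances.** Our bias bounds and impossibility results remain valid when dependence is allowed. The upper bounds in Theorem 1(b,c) use independence. Jordan (2024) finds approximately independent errors in some training settings, and substantial dependence for unstable BERT finetuning.

**Unbalanced Trees.** A design may give different pretraining seeds different numbers of finetuning runs. Our results bound its resolution through balanced subtrees and supertrees. Finding the exact resolution of every tree is open.

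## A Polynomials and Counting

For finite $S$, every polynomial of degree at most $n$ in $\nu\in\mathcal P(S)$ equals $\int\psi\,d\nu^{\otimes n}$ for some symmetric $\psi$.

**Lemma 1.** *On any space, if $\psi$ is symmetric and $|\int\psi\,d\nu^{\otimes n}|\le1$ for all probability measures $\nu$, then $|\psi|\le(2\mathrm e)^n$.*

*Proof.* By inclusion–exclusion,
$$n!\,\psi(x_1,\dots,x_n)=\sum_{I\subseteq[n]}(-1)^{n-|I|}\int\psi\,d\Big(\sum_{i\in I}\delta_{x_i}\Big)^{\otimes n}.$$
The right side is at most $2^nn^n$ in absolute value. $\square$

**Lemma 2.** *Let $V$ be a linear space of functions on a finite set $E$. If $V$ contains the constants and $\dim V<|E|$, then two probability measures with disjoint supports in $E$ agree on $V$.*

*Proof.* Take a nonzero signed measure annihilating $V$. Its positive and negative parts have equal mass. Normalize them. $\square$

**Codes.** Let $V_L=\sum_{i\le L/10}\binom Li\le2^{0.47L}$. Greedy selection gives a subset of $\{0,1\}^L$ with pairwise Hamming distances above $L/10$ and size at least $2^L/V_L>2^{L/2}>V_L$. We call this a *good code*.

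**Entropy.** For $l\ge2$ and small $\delta$, the covering and packing numbers of $\mathcal X_l$ lie between

$$\exp^{(l-1)}(c/\delta)\quad\text{and}\quad\exp^{(l-1)}(C/\delta).\tag{3}$$

For $l=2$, this is the classical $L^1$ entropy of bounded monotone functions. Two observations give the induction.

First, a $\delta$-net of size $K$ in a space $\mathcal X$ of diameter one gives a $2\delta$-net of size $(C/\delta)^K$ in $\mathcal P(\mathcal X)$.

Second, take $2K$ points that are $\delta$-separated and arrange them in pairs. Each word of a good code selects one point from each pair. The uniform measures on these selections are $\delta/10$-separated, and there are more than $2^{K/2}$ of them.

## B A Polynomial Guess at a Vector Mean

Write $m(\nu)$ for the mean of $\nu$ and $\|\cdot\|$ for the Euclidean norm.

**Lemma 3.** *Let $S\subset\mathbb R^M$ be finite and $r\ge2$. There are nonnegative functions $\tilde k_\nu$ on $\mathbb R^M$, polynomial of degree at most $r$ in $\nu\in\mathcal P(S)$ with coefficients in $L^1$, such that $\|\tilde k_\nu\|_1\le C\log r$ for all $\nu$. Whenever $\int\|v\|^{42}d\nu\le1$, there is also a probability density $k_\nu$ with*

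$$\|k_\nu-\tilde k_\nu\|_1\le\frac Cr,\qquad\int\langle z-m(\nu),w\rangle^2k_\nu(z)\,dz\le\frac{C\|w\|^2}{r^2}\quad\text{for all }w.$$

*The constant is independent of $M$ and $S$.*

*Proof.* For bounded $r$, take $\tilde k_\nu=0$ and a Gaussian $k_\nu$. Otherwise let $T=cr$ be large. Choose a power of two $K\in[T^{1/10},2T^{1/10})$.

**The ideal density.** Let $a(\omega)=\prod_i\cos(\pi\omega_i/2)$ on $[-1,1]^M$, and $a=0$ elsewhere. Then $a^2$ is a probability density with independent, symmetric, bounded coordinates. Also $\|\partial_wa\|_2=\frac\pi2\|w\|$. Put

$$Y=\langle\omega,v\rangle,\qquad u(\omega,\nu)=\int\min(Y^4,K^4)\,\nu(dv).$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,6]$ and 0 on $[7,\infty)$. Let $\mathcal F$ be the unitary Fourier transform with kernel $(T/2\pi)^{M/2}\mathrm e^{-iT\langle\omega,z\rangle}$. For $\nu$ satisfying the moment condition, define

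$$H=a\,\chi(u)\,\mathrm e^{iT\langle\omega,m(\nu)\rangle},\qquad Z=\|H\|_2^2,\qquad k_\nu=|\mathcal FH|^2/Z.$$

Since $\int ua^2\le3$, Markov's inequality gives $Z\ge1/2$. Hölder's inequality gives $|\partial_wu|\le4u^{3/4}\|w\|$ almost everywhere, so $|\partial_w\chi(u)|\le C\|w\|$. The function $a\chi(u)$ is Lipschitz with compact support. By Plancherel,

$$\int\langle z-m(\nu),w\rangle^2k_\nu=\frac{\|\partial_w(a\chi(u))\|_2^2}{ZT^2}\le\frac{C\|w\|^2}{T^2}.$$

It remains to approximate $k_\nu$ by a polynomial in $\nu$.

**A damped Taylor polynomial.** This step is similar to the extension technique of Sherstov (2020). For an integer $J\ge1$ and $y=\sin^2\vartheta$, set

$$\phi(y)=\frac{\sin^2J\vartheta}{J^2\sin^2\vartheta}=1-\frac2{J^2}\sum_{j,j'=1}^J\sin^2\big((j-j')\vartheta\big).$$

This is a polynomial of degree $J-1$ in $y$. On $[0,1]$ it satisfies $0\le\phi\le1$, $y\phi\le J^{-2}$ and $1-\phi\le J^2y$.

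Given $\lambda\ne0$, put $\rho=\lceil8\mathrm e|\lambda|/J^2\rceil$ and $\beta(y)=\mathbb P[\mathrm{Binom}(2\rho,\phi(y))\ge\rho]$. Union bounds give

$$\beta\le(4\phi)^\rho,\qquad1-\beta\le(4J^2y)^\rho.$$

Let $q$ be $\beta$ times the Taylor polynomial of $\mathrm e^{i\lambda y}$ of degree $\rho-1$. Then $\deg q\le2\rho J$, and on $[0,1]$,

$$|q(y)-\beta(y)\mathrm e^{i\lambda y}|\le\big(4\phi(y)\,\mathrm e|\lambda|y/\rho\big)^\rho\le2^{-\rho}.\tag{4}$$

**Approximating the phase.** Let $E_0=\{|Y|\le1\}$, and let $E_k=\{2^{k-1}<|Y|\le2^k\}$ for $1\le k\le\log_2K$. The quantities

$$y_k^\pm=2^{-k}\int_{E_k}\max(\pm Y,0)\,d\nu\in[0,1]$$

are linear in $\nu$. Let $q_k^\pm$ be the polynomial above for $\lambda=\pm T2^k$ and $J=\max(1,4^{k-3})$. Set $Q=\prod_{k,\pm}q_k^\pm(y_k^\pm)$. Its degree in $\nu$ is at most

$$C\sum_k(T2^{-k}+4^k)\le CT.$$

Every factor has $\rho\ge T/K^3\ge T^{0.7}/8$. Hence (4) gives $|Q|\le2$ for all $\omega$ and $\nu$.

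Suppose $u\le7$. For $k\le3$ we have $J=1$ and $\beta\equiv1$. For $k>3$ we have $y_k^\pm\le7\cdot16^{1-k}$, so $4J^2y_k^\pm\le1/2$. Therefore

$$\Big|Q-\exp\Big(iT\int_{|Y|\le K}Y\,d\nu\Big)\Big|\le1/T.$$

Under the moment condition, Khintchine's inequality gives $\iint Y^{42}a^2\,d\omega\,d\nu\le C$. The omitted phase $T\int_{|Y|>K}Y\,d\nu$ thus has $L^2(a^2)$ norm at most $CTK^{-20}\le C/T$.

**Cutoff and normalization.** Jackson's theorem for ten bounded derivatives gives a polynomial $\tilde\chi$ of degree $\lceil\sqrt T\rceil$ with
$$|\tilde\chi-\chi|\le C(K^4/\sqrt T)^{10}\le C/T\quad\text{on }[0,K^4].$$
Define

$$\tilde H=a\tilde\chi(u)Q,\qquad\tilde Z=\|a\tilde\chi(u)\|_2^2,\qquad\tilde k_\nu=|\mathcal F\tilde H|^2\sum_{0\le j<\lceil2\ln T\rceil}(1-\tilde Z)^j.$$

The degree of $\tilde k_\nu$ is at most $CT+C\sqrt T\log T$, which is at most $r$ for small $c$. We always have $\tilde Z\in[0,2]$ and $\|\tilde H\|_2\le C$. This gives nonnegativity and the bound on $\|\tilde k_\nu\|_1$.

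Under the moment condition, the estimates above give $\|H-\tilde H\|_2\le C/T$ and $|Z-\tilde Z|\le C/T$. The geometric sum is then within $C/T$ of $1/Z$. Finally,
$$\big\||\mathcal FH|^2-|\mathcal F\tilde H|^2\big\|_1\le\|H-\tilde H\|_2\big(\|H\|_2+\|\tilde H\|_2\big)\le C/T.\qquad\square$$

## C Upper Bounds in Theorem 1

Identify $\mu$ with its distribution function $G$. Shift $f$ to take values in $[0,1]$ on profiles, and extend it to a 1-Lipschitz function on $L^1[0,1]$. For $2\le r\le n/2$, we construct $\psi$ with

$$|\psi|\le1+\frac{C^r}{\sqrt n},\qquad\sup_\mu|\mathbb E_\mu\psi-f(\mu)|\le\frac{C\log r}{\sqrt{nr}}.\tag{5}$$

**Dyadic encoding.** Put $L=\lceil\log_2r\rceil$ and $v(t)=L^{-1/2}(\mathbf 1[t\in I])_I$. Here $I$ ranges over dyadic intervals of levels $1,\dots,L$, so $\|v(t)\|=1$.

Let $x^-$ be the left endpoint of the finest interval containing $x$. The set $[0,x^-)$ is a disjoint union of at most $L$ dyadic intervals. Hence $\mathbf 1[t<x^-]=\langle w_x,v(t)\rangle$ for a vector with $\|w_x\|\le L$.

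**The statistic.** Use $\lfloor n/2\rfloor$ scores as a pilot sample, with empirical law $\hat\mu$ and distribution function $\hat G$. Write $\hat v=\int v\,d\hat\mu$ and $\bar v=\int v\,d\mu$. Then

$$G(x)-\hat G(x)=\langle w_x,\bar v-\hat v\rangle+\xi(x),\qquad\xi(x)=(\mu-\hat\mu)([x^-,x]).$$

Summing over the finest intervals gives
$$\mathbb E\|\xi\|_1\le C2^{-L}\sum_I\sqrt{\mu(I)/n}\le C/\sqrt{nr}.$$

From the other scores, form $r$ blocks of size $b=\lfloor n/(2r)\rfloor$. Assign to each block the vector
$$V=c_0\sqrt b\,(\text{block average of }v-\hat v).$$
Given the pilot, these vectors are independent with a common law $\nu$ on a known finite set. Their mean is $c_0\sqrt b(\bar v-\hat v)$.

Put $B=\sqrt{r/n}$, and let $\mathrm{clip}$ denote projection onto $[-B,B]$. Define

$$G_z(x)=\hat G(x)+\frac{\langle w_x,z\rangle}{c_0\sqrt b},\qquad g(z)=\mathrm{clip}\big(f(G_z)-f(\hat G)\big).$$

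By Lemma 3, $\nu\mapsto\int g\tilde k_\nu$ is a polynomial of degree at most $r$, bounded by $CB\log r$. Let $\psi_1$ be its symmetric unbiased estimator from the blocks, and put $\psi=f(\hat G)+\psi_1$. Lemma 1 gives the first bound in (5).

**Its bias.** For each fixed $p$, a centered average of $k$ independent unit vectors has $L^p$ norm at most $C_p/\sqrt k$. Thus the event $\sqrt b\|\bar v-\hat v\|\le1$ fails with probability at most $C/r^2$. On this event, $\nu$ satisfies the moment condition of Lemma 3 if $c_0$ is small. Hence

$$\Big|\int g\tilde k_\nu-\mathrm{clip}\big(f(G)-f(\hat G)\big)\Big|\le\frac{CB}r+\int\|G_z-G\|_1k_\nu(z)\,dz\le\frac{CB}r+\frac{CL}{r\sqrt b}+\|\xi\|_1.$$

The complementary event contributes at most $CB\log r/r^2$ to the bias. Clipping contributes at most $\mathbb E\|G-\hat G\|_1^2/B\le C/(nB)$. In expectation, all these terms are $O(\log r/\sqrt{nr})$, which proves (5).

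**Consequences.** For (a), take $r=\lfloor n/2\rfloor$. For (b), take $r=\lfloor cs\rfloor$ with $C^r\le N^{1/4}$, and average $\psi$ over instances. The standard deviation is at most $N^{-1/2}+N^{-1/4}n^{-1/2}$. If either choice gives $r<2$, the plug-in already has the required order.

For (c), by (3), the $[0,1]$-valued metrics have a uniform $\delta$-net of log-size at most $\mathrm e^{C/\delta}$. Take $\delta=C'/\log N$ with $C'$ large, and estimate every metric in the net as in (b). Hoeffding's inequality bounds the expected maximum deviation from the estimators' means by $CN^{-1/8}$. Choose $\hat\Pi$ to minimize the largest discrepancy from these estimates. Kantorovich duality gives (c). $\square$

## D Lower Bounds in Theorem 1

**Lemma 4.** *Let $1\le s\le n$ and $A\ge1$. There are two populations whose supports are at distance at least $c\log s/(A\sqrt{ns})$, and whose laws for $n$ scores are within $4\cdot2^{-As}\mathrm e^{s/2}$ in $L^1$.*

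*Proof.* Set

$$L=1+\lfloor\log_{64}s\rfloor,\qquad\alpha=\tfrac12\sqrt{s/(nL)},\qquad g=\lceil10As/L\rceil.$$

**Densities.** At level $j=0,\dots,L-1$, divide $[0,1]$ into $8^j$ equal cells. On the eighths of a cell $I$, let $h_I$ take the values $(0,0,0,0,1,-1,-1,1)$, and let it vanish outside $I$. It is orthogonal to affine functions on $I$. For parameters $\theta_I\in[-1,1]$, put

$$p_j=\prod_{i<j}\Big(1+\alpha\sum_{I\text{ at level }i}\theta_Ih_I\Big).$$

The density $p_j$ is constant on cells of level $j$. Let $\mu_\theta$ have density $p_L$. Integrating from the finest level gives $\int1/p_j\le(1-\alpha^2)^{-L}\le4/3$.

**One bit at each level.** Fix $j$ and put $M=8^j\le g$. On $\mathbb R^M$, write $\|x\|_{1/4}=(M^{-1}\sum_i|x_i|^{1/4})^4$. A ball of radius $\gamma$ has volume at most

$$\Big(\mathrm e\int_{\mathbb R}\mathrm e^{-(|t|/\gamma)^{1/4}}dt\Big)^M=(48\mathrm e\gamma)^M.$$

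Take $\gamma=M/(400g)$. A maximal $\gamma$-separated subset of $[-1,1]^M$ has size at least

$$(24\mathrm e\gamma)^{-M}>(2\mathrm eg/M)^M\ge\binom{g+M}M.$$

Lemma 2 gives two laws $\pi_j^0,\pi_j^1$ for the parameters at level $j$. They agree on polynomials of degree at most $g$, and their supports are $8^j/(400g)$-separated.

**Combining the bits.** Apply Lemma 2 to a good code and the multilinear polynomials of degree at most $L/10$. This gives two laws on $\{0,1\}^L$ whose marginals agree on every set of at most $L/10$ coordinates. Their supports are more than $L/10$ apart.

Each of these laws defines a population. Draw the bits $b_j$, and then draw the parameters at each level independently from $\pi_j^{b_j}$.

A monomial in $\theta$ of total degree at most $As$ has degree above $g$ at no more than $L/10$ levels. Its expectation given the bits therefore depends on at most $L/10$ of them. The two populations thus agree on all such monomials.

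**The observations are close.** Replace $\theta$ by $z\theta$, with $z$ complex, and expand the likelihood as

$$\Lambda(z)=\prod_{i=1}^np_L(x_i)=\sum_kz^k\Lambda_k.$$

Here $\Lambda_k$ is homogeneous of degree $k$ in $\theta$. Integrating from the finest level gives

$$\|\Lambda(z)\|_{L^2([0,1]^n)}^2\le(1+|z|^2\alpha^2)^{nL}\le\mathrm e^s\qquad\text{for }|z|=2.$$

Cauchy's estimate yields $\|\Lambda_k\|_2\le2^{-k}\mathrm e^{s/2}$. Terms with $k\le As$ cancel between the populations. Summing the remaining terms proves the $L^1$ bound.

**The supports are far apart.** For a dyadic interval $Q$, let $\eta_Q$ be $-1$ on its left half and $1$ on its right half. Integration by parts gives the Haar coefficient of the distribution function $G$ of $\mu_\theta$:

$$c_Q=\frac1{|Q|}\int_QG\eta_Q=\frac1{|Q|}\int_Q\mathrm{dist}(x,\partial Q)\,d\mu_\theta(x).$$

Let $Q_0,Q_1$ be the left and right halves of a cell $I$ at level $j$. For these intervals, the last integrand is affine on each eighth of $I$, so finer levels do not affect the integral. Direct computation gives

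$$c_{Q_0}=p_j|I|/8,\qquad c_{Q_1}=c_{Q_0}(1-\alpha\theta_I/2).$$

Take $\theta$ and $\theta'$ from the two supports, and write $\Delta$ for differences. From $\alpha\theta_Ic_{Q_0}=2(c_{Q_0}-c_{Q_1})$ we get

$$\alpha\,\frac{p_j|I|}8\,|\Delta\theta_I|\le3|\Delta c_{Q_0}|+2|\Delta c_{Q_1}|.$$

Let $d_j$ be the function equal to $|\Delta c_Q|$ on each half $Q$ of a level-$j$ cell. Hölder's inequality gives

$$\alpha8^{-j}\big\|(\Delta\theta_I)_{I\text{ at level }j}\big\|_{1/4}\le C\|d_j\|_{1/2}\|1/p_j\|_{1/2}\le C\|d_j\|_{1/2}.$$

Thus $\|d_j\|_{1/2}\ge c\alpha/g$ at more than $L/10$ levels.

The Haar square function $\mathsf S$ of $G-G'$ satisfies the weak-type inequality $|\{\mathsf S>t\}|\le C\|G-G'\|_1/t$ (Burkholder, 1966). Integrating it gives $\|\mathsf S\|_{1/2}\le C\|G-G'\|_1$. Also $\mathsf S^2\ge\sum_jd_j^2$. The reverse Minkowski inequality in $L^{1/4}$ now gives

$$W(\mu_\theta,\mu_{\theta'})\ge c\Big(\sum_j\|d_j\|_{1/2}^2\Big)^{1/2}\ge\frac{c\alpha\sqrt L}g\ge\frac{cL}{A\sqrt{ns}}.\qquad\square$$

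**Proof of (a).** Take $s=n$, and let $f$ be the distance to the first support. Suppose $\psi$ has bias at most $\varepsilon\le1$. After symmetrizing, Lemma 1 gives $|\psi|\le2(2\mathrm e)^n$. Comparing the two populations,

$$\frac{c\log n}{An}\le2\varepsilon+8(2\mathrm e)^n2^{-An}\mathrm e^{n/2}.$$

For a large absolute constant $A$, the last term is at most half the left side for every $n$. Hence $\varepsilon\ge c\log n/n$.

**Proof of (b).** If $\log N>n$, part (a) and (1) supply exactly indistinguishable populations at the required distance. Otherwise use Lemma 4 with $s=\log N$ and $A=10$. The laws of all $N$ instances are then within $1/10$ in $L^1$, and Le Cam's two-point method applies. The term $N^{-1/2}$ is the cost of estimating the weights of a population on $\{\delta_0,\delta_1\}$.

**Proof of (c).** The second term follows from (b). By (3), $\mathcal X_2$ contains $100N$ points that are $c/\log N$-separated. Estimating a law on these points from $N$ draws has constant minimax error in total variation, even if the profiles are observed exactly. This gives the first term. $\square$

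## E Proofs of Proposition 1 and Theorem 2

**Exact probability laws.** If $S$ lies in the unit ball, every $\nu$ satisfies the moment condition of Lemma 3. Take $r=n$, divide $\tilde k_\nu$ by $1+C/n$, and put the missing mass at the origin. The result is a probability law that is polynomial of degree at most $n$ and within $C/n$ of $k_\nu$ in total variation.

We use this law in three ways. Each time, we project the decoded guess onto a sufficiently fine finite net of the target space. This keeps errors bounded and changes the rates only by constants.

1. On $\mathcal P(\{0,1\})$, take $v(t)=t$. The expected error is at most $C/n$.
2. On $\mathcal P([0,1])$, use the dyadic encoding of Appendix C with $L=\lceil\log_2n\rceil$, and decode by $x\mapsto\langle w_x,z\rangle$. The expected error is at most $C(L/n+2^{-L})\le C\log n/n$.
3. On $\mathcal P([0,1]^d)$ with $d\ge2$, choose $J$ with $2^{dJ}\asymp n$. Give each dyadic cube $Q$ of level $1\le j\le J$ the coordinate $2^{(j-J-1)/2}\mathbf 1[t\in Q]$. Its mass is decoded with expected error at most $C2^{(J-j)/2}/n$ under $k_\nu$.

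In the third case, project using the seminorm in the standard inequality

$$W(\mu,\mu')\le C2^{-J}+C\sum_{j\le J}2^{-j}\sum_{Q\text{ at level }j}|\mu(Q)-\mu'(Q)|.$$

The expected error is at most $C(2^{-J}+2^{(d-1)J}/n)\le Cn^{-1/d}$. The expectation of $f$ under the guess has an unbiased estimator from $n$ scores. This proves the upper bound in Proposition 1.

**A packing bound.** Suppose $\mathcal X$ contains $40n$ points that are $\delta$-separated. Appendix A gives more than $2^{10n}>\binom{41n}n$ measures on them that are $\delta/10$-separated. Lemma 2 then gives two populations on $\mathcal P(\mathcal X)$ that are $\delta/10$ apart and indistinguishable from $n$ draws. Taking $\mathcal X=[0,1]^d$ completes Proposition 1.

**Composition.** Call a family of laws $\kappa_\nu$ on a fixed finite set *estimable at height $l$* if each of its weights has an unbiased estimator from the leaves under a node of height $l$ carrying $\nu$.

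Suppose $\kappa$ is estimable at height $l-1$ and $\mathsf K$ is a polynomial map of laws of degree at most $n_l$. Then

$$\nu\longmapsto\mathsf K\Big(\int\kappa_{\nu'}\,\nu(d\nu')\Big)\tag{6}$$

is estimable at height $l$. Indeed, each monomial is estimated by a product over distinct children.

**Upper bound in Theorem 2.** Start with the point mass at the observed bit. Apply (6) with guess 1 at height one and guess 2 at height two. At height $l\ge3$, use the law of the empirical measure of $n_l$ draws.

If $\mathcal X_{l-1}$ has a $\delta$-net of size $K$, the empirical measure has expected error at most $C(\delta+\sqrt{K/n_l})$. By (3), a suitable $\delta$ makes this at most $C/\log^{(l-2)}n_l$.

If every $\kappa_{\nu'}$ has expected distance at most $\varepsilon$ from $\nu'$, the mixture in (6) is within $\varepsilon$ of $\nu$. The errors therefore add across heights. At the root, take the unbiased estimator of $\int f\,d\kappa_\nu$.

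**Lower bound in Theorem 2.** For each $l$, there are populations $\Pi,\Pi'$ on $\mathcal X_l$ that are indistinguishable from $n_l$ directly observed children, at distance at least a constant times the $l$-th term:

- For $l=1$, apply Lemma 2 to $n_1+2$ equally spaced points.
- For $l=2$, use Theorem 1(a) and (1).
- For $l\ge3$, use the packing bound and (3).

If $l=D$, apply (1). Otherwise regard $\Pi,\Pi'$ as elements of $\mathcal X_{l+1}$, and take iterated point masses up to height $D$. This preserves their distance. The subtrees at height $l$ are then independent and have the same leaf law under both profiles. Again (1) applies. $\square$

## F Proof of Theorem 3

We use Theorem 1.1 of Kothari and O'Donnell (2023). Let $\nu$ be a law on a known finite set $S\subset\mathbb Q$. Let $U$ be any unitary with $U|0\rangle=\sum_{x\in S}\sqrt{\nu_x}|x\rangle|g_x\rangle$, for arbitrary unit vectors $g_x$. For each $t\ge1$, there is a quantum algorithm that uses $U$, $U^{-1}$ and their controlled versions $O(t)$ times. With probability at least $2/3$, it returns a number within $\mathrm{sd}(\nu)/t$ of $m(\nu)$. It need not know $\mathrm{sd}(\nu)$.

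**From the algorithm to a polynomial.** We follow the polynomial method of Beals et al. (2001). For signs $\xi_x$, let $|\varphi\rangle=\sum_x\xi_x\sqrt{\nu_x}|x\rangle|1\rangle$, which is orthogonal to the all-zero state. Take

$$U=I-(|0\rangle-|\varphi\rangle)(\langle0|-\langle\varphi|).$$

This unitary sends $|0\rangle$ to $|\varphi\rangle$. Its entries have degree at most two in the variables $\xi_x\sqrt{\nu_x}$, so every output probability has degree $O(t)$ in them. Averaging over uniform signs removes every monomial with an odd exponent. We obtain a random guess with the stated accuracy whose law has degree $O(t)$ in $\nu$.

**Lemma 5.** *Let $S\subset\mathbb Q$ be finite, $h>0$ and $n\ge1$. There is a polynomial map $\mathsf K$ of degree at most $n$ from $\mathcal P(S)$ to signed measures on a finite subset of $\mathbb Q$ with the following property. If $\mathrm{Var}(\nu)\le h^2$, then $\mathsf K(\nu)$ is a probability law with mean $m(\nu)$ and variance at most $Ch^2/n^2$.*

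*Proof.* For bounded $n$, use $\mathsf K(\nu)=\nu$. Otherwise choose $J$ so that $2^J$ is comparable to a small constant times $n$. We may take $h$ rational. Write $m=m(\nu)$ and $\rho_k=8h2^{k-J}$. We combine guesses of several precisions, as in phase estimation (Higgins et al., 2009).

For $0\le k<J$, let $z_k$ be the median of $C(k+1)$ independent guesses with $t=2^{J-k}$. Clip it to the convex hull of $S$ and round it to a rational grid of mesh $h2^{-J}$. Then $\mathbb P[|z_k-m|>\rho_k]\le8^{-k}$.

Let $z_J$ be the median of $q=2J+3$ draws from $\nu$. Chebyshev's inequality and a union bound give $\mathbb P[|z_J-m|>th]\le(2/t)^q$.

Put $y_0=z_0$, and let $y_k$ be the projection of $y_{k-1}$ onto $[z_k-\rho_k,z_k+\rho_k]$. If the intervals numbered $k,\dots,J$ all contain $m$, then $|y_J-m|\le2\rho_k$. If the last interval misses $m$, then $|y_J-m|\le2|z_J-m|$. Splitting according to the last miss,

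$$\mathbb E(y_J-m)^2\le\sum_{k=0}^J4\rho_k^2\,8^{1-k}+Ch^24^{-q}\le B^2,$$

for a rational $B=Ch2^{-J}$.

The law of $y_J$ has degree at most $q+C\sum_k(k+1)2^{J-k}\le C2^J$. The same holds for its bias $b(\nu)=m-\mathbb Ey_J$, and $|b(\nu)|\le B$ under the variance condition. Convolve this law with the measure giving weights $\frac12(1\pm b(\nu)/B)$ to $\pm B$. The result has mean exactly $m$, variance at most $2B^2$ and degree at most $n$. $\square$

**Upper bound.** We construct estimable laws $\kappa_\nu$ at height $l$ with mean $\mathrm{Acc}(\nu)$ and variance at most $e_l^2$. At height zero, use the observed bit, so $e_0=0$.

The mixture in (6) has mean $\mathrm{Acc}(\nu)$ and variance at most $\sigma_l^2+e_{l-1}^2$. Lemma 5 therefore gives

$$e_l=C(\sigma_l+e_{l-1})/n_l,\qquad\text{so that}\qquad e_D\le Ce.$$

For any 1-Lipschitz $f$, the unbiased estimator of $\int f\,d\kappa_\nu$ has bias at most $e_D$ for $f(\mathrm{Acc}(\nu))$.

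**Lower bound.** Fix $l$. Let every node of height $l-1$ independently carry one of two fixed profiles with accuracies $\frac12\pm\sigma_l$, with probabilities $w$ and $1-w$. Make all other sources deterministic, except for the final draw of the bits.

The leaf law is a polynomial of degree at most $R_l$ in $w$. Lemma 2 gives two indistinguishable laws for $w$ whose supports are at least $1/(R_l+1)$ apart. The corresponding accuracies are at least $2\sigma_l/(R_l+1)$ apart. The distance to the first support is thus a metric with bias at least $\sigma_l/(R_l+1)$. Maximizing over $l$ proves $\mathrm{Res}_{\rm Acc}\ge ce$.

**Decay.** Let $Z$ be the difference of independent draws from the laws $\kappa$ of the larger and smaller sizes. It has mean $\Delta_i$ and variance at most $2e_D^2$. Because the two trees are independent, $\mathbb P[Z\le-\gamma/2]$ has an unbiased estimator.

By Chebyshev's inequality, this probability is at most $8e_D^2/\gamma^2$ when $\Delta_i\ge0$. It is at least $1-8e_D^2/\gamma^2$ when $\Delta_i\le-\gamma$. Subtract $8e_D^2/\gamma^2$ from the estimator and average over instances. $\square$

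**Proof of (2).** For $D=2$, the mixture at the root has variance at most $\mathrm{PretVar}_i+C/F^2$, without any assumption. In place of Lemma 5, take the median of $C\log(PF)$ guesses with $t=cP/\log(PF)$, clipped to $[0,1]$. Its law has degree at most $P$. Its error exceeds the mixture's standard deviation divided by $t$ with probability at most $1/(PF)$. If $t<1$, use one draw from the mixture. In either case, the expected error is bounded by (2). $\square$
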